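# The Maxotron Algorithm: Distribution-Free Regression Beyond a Single Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Isotron of Kalai and Sastry learns an unknown increasing function of one linear function, under any input distribution. We show that the linear function can be replaced by the maximum of $k$ affine functions. For every fixed $k$, our MAXOTRON algorithm learns the model $y=u(\max_{j\le k}(w_j\cdot x+b_j))+\xi$ in polynomial time. Here $u$ is an unknown increasing bi-Lipschitz link, $\xi$ is independent noise of unknown law and finite variance, and the distribution of $x$ is arbitrary. Special cases are max-affine regression and positive sums of a constant number of ReLUs. To our knowledge, no distribution-free polynomial-time algorithm was known for either one in the presence of noise. The sample size does not depend on the dimension. A variant, at a cost polynomial in the dimension, needs no bound on the inputs or the weights. Some assumption on the noise is needed: with one binary label per example, the case $k=2$ is hard for statistical query algorithms.

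## 1 Introduction

Suppose we want to predict how long a job will take from $n$ measurements $x$. The job uses $k$ resources, and the load on resource $j$ is an affine function $t_j(x)=w_j\cdot x+b_j$. The delay is governed by the bottleneck,
$$g(x)=\max_{j\le k}t_j(x).$$
We observe a noisy delay. We are told neither which resource was the bottleneck nor how delay grows with load. For $k=1$ this is a single index model (SIM), which Kalai and Sastry [19] showed how to learn under any distribution on the unit ball. For larger $k$ we study three problems, each more general than the last.

1. **Max-affine problem.** The labels are $y=g(x)+\xi$, where $\xi$ is independent noise of unknown law. Inputs and weights have bounded norm.

2. **Max-index problem.** The labels are $y=u(g(x))+\xi$, and the increasing function $u$ is also unknown.

3. **Unnormalized problem.** This is the max-index problem with no bound on the inputs or the weights.

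In each case the goal is to predict $f(x)=\mathbb E[y\mid x]$ with small squared error. The weights need not be identifiable, since the data may lie in a subspace or never reach some of the pieces. We solve all three problems in polynomial time for every fixed $k$.

Like the Isotron, our algorithm alternates between pooling examples and taking Perceptron steps. The main change is that it predicts several functions of the label at once. It makes progress until, within each pool, these functions are uncorrelated with all low-degree polynomials in $x$.

We show that $g$ must be nearly constant on such a pool. The reason is that $g(x)$ is the largest root of $\prod_j(s-t_j(x))$. If labels look independent of inputs, then the value $g(x')$ at another example in the pool is also a root. Hence $g(x')\le g(x)$, and by symmetry the two are equal. With an unknown link and noise we see only a few moments of $u(g)$, and most of our work goes into showing that these suffice.

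**Related work.** A single neuron can be learned in polynomial time under arbitrary distributions [18, 19, 17]. For sums of several ReLUs, the distribution-free algorithms of [11, 12] use polynomial approximation and take time exponential in a power of $1/\epsilon$. Much more is known for special input distributions. Max-affine regression has been analyzed for Gaussian and small-ball designs [9]. Under Gaussian inputs, ReLU networks are fixed-parameter tractable [2], and positive sums of ReLUs were recently learned in fully polynomial time [4, 24]. Exactly fitting two ReLUs is NP-hard [13]. Our hypothesis is not of the same form as the target, but is a branching program as in [18].

Several ingredients come from earlier work. The outer loop is multicalibration boosting [15, 10] applied to several moments of the label, in the spirit of [16]. The product polynomial is used to identify switched linear systems [23]. Transforming the label to expose hidden directions goes back to sliced inverse regression [21]. Our contribution is the proof that constantly many moments force progress under every distribution and every admissible link (Lemmas 3–8).

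### 1.1 Formal results

Examples $(x,y)$ are drawn independently, with $y=f(x)+\xi$ and $f(x)=u(g(x))$. The learner knows $k$ and a parameter $G\ge1$. We use three assumptions.

- **(A)** $\|x\|\le1$, and $\|w_j\|+|b_j|\le1$ for all $j$.
- **(B)** $u:[-1,1]\to[-1,1]$ satisfies $(s'-s)/G\le u(s')-u(s)\le G(s'-s)$ for $s\le s'$.
- **(C)** $\xi$ is independent of $x$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le G^2$.

The error of a hypothesis is $\mathcal E(h)=\mathbb E_x[(h(x)-f(x))^2]$. We bound its expectation over the run of the algorithm, and Markov's inequality then gives high-probability bounds. Throughout, $0<\epsilon\le1/2$, and running time counts operations on real numbers.

The first theorem concerns the max-affine problem.

**Theorem 1** *Assume (A) and (C), let $u$ be the identity, and suppose $\mathbb E\xi^{4k}\le G^{4k}$. Then* MAXOTRON *outputs $h$ with $\mathbb E[\mathcal E(h)]\le\epsilon$, using $(kG/\epsilon)^{O(k^2)}$ examples and time $n\,(kG/\epsilon)^{O(k^2)}$.*

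**Observation 1** *A sum of $r$ ReLUs with nonnegative coefficients is a maximum of $2^r$ affine functions.*

Proof: For $a_i\ge0$, we have $\sum_ia_i\max(0,t_i)=\max_{I\subseteq[r]}\sum_{i\in I}a_it_i$. ■

#### 1.1.1 Max-index theorem

Our main result allows an unknown link.

**Theorem 2** *For every $k$ there is a constant $C_k$ such that, under (A), (B) and (C),* MAXOTRON *outputs $h$ with $\mathbb E[\mathcal E(h)]\le\epsilon$, using $(G/\epsilon)^{C_k}$ examples and time $n\,(G/\epsilon)^{C_k}$.*

The exponent $C_k$ is computable, but the value our proof gives is enormous. The norm bounds can also be removed.

**Theorem 3** *Assume (B) and (C). Let the distribution of $x\in\mathbb R^n$ and the $k$ affine functions be arbitrary, subject only to $g(x)\in[-1,1]$ almost surely. For every fixed $k$, a variant of* MAXOTRON *outputs $h$ with $\mathbb E[\mathcal E(h)]\le\epsilon$ in time $\mathrm{poly}(n,G,1/\epsilon)$.*

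#### 1.1.2 The role of the assumptions

For $k=1$, the Isotron needs neither independent noise nor a lower bound on the slope of $u$. For $k=2$ there are obstacles to removing either one.

A *statistical query* of tolerance $\tau$ returns $\mathbb E[\psi(x,y)]$ to within $\tau$, for a chosen $\psi$ with values in $[-1,1]$.

**Theorem 4** *For every $D$ there is $\epsilon>0$ such that the following holds for all large $n$. Let $k=2$ and $G=n$, assume (A) and (B), and replace (C) by labels $y\in\{-1,1\}$ with $\mathbb E[y\mid x]=f(x)$. Any algorithm that makes $J$ statistical queries of tolerance $\tau$, and achieves $\mathcal E(h)\le\epsilon$ with probability $2/3$ on every such instance, has $J/\tau=\Omega_D(n^{D/2})$.*

If $u$ may be flat, the noiseless problem includes learning an intersection of $k$ halfspaces with margin $1/G$. That problem has a quasi-polynomial algorithm [20], and we know of no polynomial one even for $k=2$.

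Finally, $k$ cannot be allowed to grow. On $\{0,1\}^n$, a DNF formula is the maximum of $0$ and, over its terms, one minus the number of violated literals. Scaling inputs by $1/\sqrt n$ and values by $1/(3n)$ gives (A). DNF formulas with $\omega(1)$ terms are not learnable in polynomial time if there are local pseudorandom generators of every polynomial stretch [3].

### 1.2 Algorithms

The algorithm uses a *label statistic* $S:\mathbb R\to\mathbb R^d$ with $\mathbb E[\|S(y)\|^2\mid x]\le1$. For Theorem 1 it consists of powers of $y$, and for Theorem 2 of sines and cosines. The input features are
$$\Phi(x)=\big((1,x)/\sqrt2\big)^{\otimes4k},$$
so $\|\Phi(x)\|\le1$.

For $0<\delta\le1$, let $V$ be the set of points of $(\delta/\sqrt d)\mathbb Z^d$ in the unit ball. Then $|V|\le(3\sqrt d/\delta)^d$. The map $\mathrm{Round}:\mathbb R^d\to V$ projects onto the unit ball and then rounds each coordinate toward zero. The second step moves a point by at most $\delta$.

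The algorithm maintains a prediction $p^t(x)\in V$ of $S(y)$. The *pool* $v$ is the set $\{x:p^t(x)=v\}$. An average over no examples is taken to be zero.

> **MAXOTRON**
>
> Input: $S$, $\delta$, number of rounds $T$, batch size $m$
>
> Let $p^1(x):=0$.
>
> For $t:=1,\ldots,T$, draw $m$ fresh examples $(x_i,y_i)$. For each pool $v$, let
> $$W_v:=\operatorname*{average}_{i:\,p^t(x_i)=v}\ (S(y_i)-v)\,\Phi(x_i)^\top,\qquad \hat y_v:=\operatorname*{average}_{i:\,p^t(x_i)=v}\ y_i,$$
> and for $x$ in pool $v$ define
> $$h^t(x):=\hat y_v,\qquad p^{t+1}(x):=\mathrm{Round}\big(v+W_v\Phi(x)\big).$$
>
> Output $h^t$ for a uniformly random $t\le T$.

The features are never written out. Section 3 gives an implementation in time $O(T^2m^2(n+d+k))$.

## 2 Analysis

We begin with the standard boosting argument. In round $t$, let $\pi_v$ be the probability of pool $v$, and let
$$\overline W_v=\mathbb E\big[(S(y)-v)\Phi(x)^\top\mid p^t(x)=v\big].$$
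Matrices carry the Frobenius norm.

**Lemma 1** $\displaystyle\frac1T\sum_{t=1}^T\mathbb E\Big[\sum_v\pi_v\|\overline W_v\|^2\Big]\le\frac1T+4\delta+\frac{8|V|}m.$

Proof: Let $\mu(x)=\mathbb E[S(y)\mid x]$, which lies in the unit ball, and let $\Psi_t=\mathbb E_x\|\mu(x)-p^t(x)\|^2$. Since $\|\Phi\|\le1$,
$$\mathbb E\big[\|\mu-v-W_v\Phi\|^2-\|\mu-v\|^2\mid v\big]\le-2\langle W_v,\overline W_v\rangle+\|W_v\|^2=\|W_v-\overline W_v\|^2-\|\overline W_v\|^2.$$
Projection does not increase the distance to $\mu$, and rounding adds at most $4\delta$ to its square.

Let $m_v$ be the number of examples in pool $v$. Given $m_v$, the expectation of $\|W_v-\overline W_v\|^2$ is at most $4/\max(m_v,1)\le8/(m_v+1)$. Since $m_v$ is binomial,
$$\pi_v\,\mathbb E\Big[\frac1{m_v+1}\Big]\le\frac1m.\tag{1}$$
Thus $\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\mathbb E\sum_v\pi_v\|\overline W_v\|^2+4\delta+8|V|/m$. Sum over $t$ and use $\Psi_1\le1$. ■

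**Lemma 2** *Let $0<\eta\le1$, and suppose every pool with $\|\overline W_v\|\le\eta$ has $\operatorname{Var}(f\mid v)\le\epsilon/2$. Then $\mathbb E[\mathcal E(h)]\le\epsilon$ for*
$$T=\Big\lceil\frac{12}{\epsilon\eta^2}\Big\rceil,\qquad\delta=\frac{\epsilon\eta^2}{48},\qquad m=\Big\lceil\frac{96G^2|V|}{\epsilon\eta^2}\Big\rceil.$$

Proof: We have
$$\mathcal E(h^t)=\sum_v\pi_v\operatorname{Var}(f\mid v)+\sum_v\pi_v\big(\hat y_v-\mathbb E[f\mid v]\big)^2.$$
By Lemma 1 and Markov's inequality, the pools with $\|\overline W_v\|>\eta$ have expected mass at most $\epsilon/4$ in a random round. As $|f|\le1$, the first sum has expectation at most $3\epsilon/4$. Since $\operatorname{Var}(y\mid v)\le2G^2$, inequality (1) bounds the expectation of the second by $4G^2|V|/m\le\epsilon/4$. ■

It remains to verify the hypothesis of Lemma 2 with $\eta$ polynomially small. We use the polynomial
$$q_x(s)=2^{-k}\prod_{j=1}^k(s-t_j(x)),$$
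which we identify with its coefficient vector $q=(q_0,\ldots,q_k)$. Under (A), $2^{-k}\le\|q\|\le1$. A *test* is a monomial $Q$ of degree at most four in these coefficients.

Each $t_j$, and also the constant $1$, is a linear function of $(1,x)/\sqrt2$ of norm at most $\sqrt2$. A test is a combination of products of $4k$ such functions, with total absolute weight at most one. So $Q=\theta\cdot\Phi(x)$ for some $\|\theta\|\le4^k$, and $|Q|\le1$. Therefore
$$\|\operatorname{Cov}(S(y),Q\mid v)\|=\big\|\mathbb E[(S(y)-v)(Q-\mathbb E[Q\mid v])\mid v]\big\|\le2\cdot4^k\,\|\overline W_v\|.\tag{2}$$

A pool is defined by $x$ alone, so conditioning on it preserves (C). In the lemmas below we may therefore work with an arbitrary distribution of $x$ and omit the conditioning.

### 2.1 Max-affine analysis

**Lemma 3** $\displaystyle\operatorname{Var}(g)^k\le2^{k+1}\sum_{a,b=0}^k\big|\operatorname{Cov}(g^{a+b},q_aq_b)\big|.$

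Proof: Let $g'$ be an independent copy of $g=g(x)$. Since $q_x(g)=0$,
$$\mathbb E[q_x(g')^2]=\mathbb E[q_x(g')^2]-\mathbb E[q_x(g)^2]=-\sum_{a,b}\operatorname{Cov}(g^{a+b},q_aq_b).\tag{3}$$
When $g'\ge g$, every factor $g'-t_j(x)$ is at least $g'-g$. By symmetry and Jensen's inequality,
$$\mathbb E[q_x(g')^2]\ge\tfrac12\,4^{-k}\,\mathbb E|g'-g|^{2k}\ge\tfrac12\,4^{-k}\,(2\operatorname{Var}g)^k.\qquad■$$

Proof: [Theorem 1] Take $d=2k$ and $S(y)=(2k)^{-1/2}\big((y/2G)^j\big)_{j=1}^{2k}$. Minkowski's inequality gives $\mathbb E[\|S\|^2\mid x]\le1$.

Fix a pool and a test $Q$. Put $\kappa=\sqrt{2k}\,\|\operatorname{Cov}(S,Q)\|$ and $a_j=|\operatorname{Cov}(g^j,Q)|/(2G)^j$. Independence of the noise gives
$$\operatorname{Cov}(y^j,Q)=\sum_{i=1}^j\binom ji\,\mathbb E[\xi^{j-i}]\operatorname{Cov}(g^i,Q).$$
Hence $a_j\le\kappa+\sum_{1\le i<j}\binom jia_i$. For $j\le2k$ we have $(4k+1)^j-(4k)^j\le(4k)^j$, so induction gives $a_j\le(4k)^j\kappa$.

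Together with (2) and Lemma 3, this shows $\operatorname{Var}(g\mid v)^k\le(ckG)^{2k}\|\overline W_v\|$ for an absolute constant $c\ge1$. Lemma 2 applies with $\eta=(\epsilon/2)^k(ckG)^{-2k}$, and then $|V|$, $T$ and $m$ are all $(kG/\epsilon)^{O(k^2)}$. ■

### 2.2 General analysis

With an unknown link we have access to moments of $u(g)$, while (3) needs moments of $g$. Approximating $u^{-1}$ by a polynomial would require a degree that grows with $G/\epsilon$. Instead, we first treat the case where the covariances vanish exactly, by an argument that uses only the order of the values. A compactness principle then makes the conclusion quantitative.

Fix the constants
$$L=20k(k+1),\qquad R=4^{L+1},\qquad M=11^{3R}.$$

Say that a polynomial $q$ of degree at most $k$ *ends at* $g\in[-1,1]$ if
$$q(g)=0\qquad\text{and}\qquad q(s)\ge\|q\|\Big(\frac{s-g}2\Big)^k\ \text{ for all }s\in[g,1].$$

**Observation 2** *If $g=\max_jt_j\in[-1,1]$, then every nonnegative multiple of $\prod_j(s-t_j)$ ends at $g$.*

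Proof: For $s\in[g,1]$ we have $s-t_j\ge\frac{s-g}2(2+g-t_j)\ge\frac{s-g}2(1+|t_j|)$. The coefficient vector of the product has norm at most $\prod_j(1+|t_j|)$. ■

The next lemma reweights a random variable by polynomials so that it falls in any one of $R$ nested rings. It is important that the reweighting is also certified by a polynomial.

**Lemma 4** *Let $F$ be a finitely supported real random variable taking more than $M$ values. There are a center $a$, radii $0<\rho_0<\cdots<\rho_R$, and nonnegative polynomials $P_r,\Lambda_r$ of degree at most $2M$ such that, with $A_r=\{s:\rho_{r-1}<|s-a|<\rho_r\}$,*
$$\mathbb EP_r(F)=1,\qquad\mathbb E\Lambda_r(F)\le\tfrac12,\qquad P_r\le\Lambda_r\ \text{ outside }A_r\qquad(1\le r\le R).$$
*The points $a\pm\rho_r$ can be chosen to avoid any given finite set.*

Proof: By Gaussian quadrature, there is a distribution on a set $Z_0$ of exactly $M$ real nodes whose moments up to degree $2M-1$ agree with those of $F$.

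We first select nodes at well-separated distances from a center. For $i=0,\ldots,3R-1$, let $\Delta_i$ be the diameter of $Z_i$. Cut the convex hull of $Z_i$ into eleven equal intervals, and let $Z_{i+1}$ be the nodes of $Z_i$ in the fullest one. Let $\zeta_i\in Z_i$ be an endpoint of the hull farthest from that interval. Since $|Z_i|\ge11^{3R-i}$, these diameters are positive and we can pick $a\in Z_{3R}$. Now
$$\tfrac5{11}\Delta_i\le|\zeta_i-a|\le\Delta_i,$$
and each diameter is at most $1/11$ of the previous one. So consecutive distances $|\zeta_i-a|$ differ by a factor of at least five.

Group the $\zeta_i$ into $R$ consecutive triples, in increasing order of distance from $a$. Let $\alpha_r$ and $\beta_r$ be the smallest and largest distances in triple $r$. Since $\alpha_{r+1}\ge5\beta_r$, we can choose radii with $\rho_{r-1}<\alpha_r/2$ and $\rho_r>2\beta_r$. Each radius has an open interval of choices, so a finite set can be avoided.

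Define
$$P_r(s)=c_r(s-a)^2\prod_{\zeta\in Z_0\setminus\text{triple }r}(s-\zeta)^2,\qquad\Lambda_r(s)=P_r(s)\Big(\frac{(s-a)^2}{4\beta_r^2}+\frac{\alpha_r^2}{4(s-a)^2}\Big),$$
where $c_r>0$ makes $\mathbb EP_r(F)=1$. After cancelling $(s-a)^2$, both are polynomials of degree at most $2M-2$. Outside $A_r$ we have $\Lambda_r\ge P_r$. Both polynomials vanish at all nodes outside triple $r$, and $\Lambda_r\le P_r/2$ on that triple. The quadrature rule gives $\mathbb E\Lambda_r(F)\le1/2$. ■

Let $q$ be a random polynomial of degree at most $k$. Call $F$ and $q$ *decoupled* if $\operatorname{Cov}(F^j,Q)=0$ for all $j\le2M$ and all tests $Q$. The following lemma is the heart of the paper.

**Lemma 5** *Let $(F,g,q)$ be finitely supported, with $q(g)=0$, $\mathbb E\|q\|^2>0$, and $F=U(g)$ for a nondecreasing $U$. If $F$ and $q$ are decoupled, then $F$ takes at most $M$ values.*

The idea is that an algebraic curve of bounded degree can turn only a bounded amount, while decoupling would force it to turn across every ring. We measure turning by counting zeros of a random polynomial, as in Edelman and Kostlan [8].

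Proof: Suppose $F$ takes more than $M$ values. Extend $U$ from the support of $g$ to a continuous nondecreasing surjection $\mathbb R\to\mathbb R$. Apply Lemma 4, avoiding the images under $U$ of all real roots of the nonzero polynomials in the support. Choose $s_r^\pm$ with $U(s_r^\pm)=a\pm\rho_r$. Then
$$s_R^-<\cdots<s_0^-<s_0^+<\cdots<s_R^+,$$
and no nonzero $q$ in the support vanishes at any of these points. If $F\in A_r$, then $g\in(s_r^-,s_{r-1}^-)\cup(s_{r-1}^+,s_r^+)$.

*Step 1: every ring sees every direction.* Let $z=(z_1,\ldots,z_N)$ be an $L^2$-orthonormal basis for the span of the random variables $q_iq_j$. Here $1\le N\le(k+1)^2$. For a unit vector $e$, both $(e\cdot z)^2$ and $\|z\|^2$ are linear combinations of tests. Decoupling and Lemma 4 give
$$\mathbb E\big[P_r(F)\mathbf 1[F\in A_r]\,(e\cdot z)^2\big]\ge\mathbb E\big[(P_r-\Lambda_r)(F)\,(e\cdot z)^2\big]\ge\tfrac12,\qquad\mathbb E\big[P_r(F)\|z\|^2\big]=N.\tag{4}$$

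*Step 2: bounded turning.* There is a symmetric polynomial map $\Gamma:\mathbb R^2\to\mathbb R^N$, of degree at most $k$ in each variable, such that
$$q(s)q(s')=\Gamma(s,s')\cdot z$$
for all $s,s'$ and at every point of the support. Let $s'$ be one of the points $s_r^\pm$. Then $\Gamma(\cdot,s')$ is not identically zero. For a standard Gaussian vector $Y\in\mathbb R^N$ and a closed interval $I$, put
$$\vartheta(I,s')=\Pr_Y\big[\Gamma(s,s')\cdot Y=0\text{ for some }s\in I\big].$$
Almost surely $\Gamma(\cdot,s')\cdot Y$ is a nonzero polynomial of degree at most $k$. So for any family of disjoint intervals,
$$\sum_I\vartheta(I,s')\le k.\tag{5}$$
If $\vartheta(I,s')<1$, then $\Gamma(\cdot,s')$ does not vanish on $I$. Two vectors at angle $\theta$ are separated by the hyperplane $Y^\perp$ with probability $\theta/\pi$, and separation forces a zero in between. In that case, therefore, any two values of $\Gamma(\cdot,s')$ on $I$ are at angle at most $\pi\vartheta(I,s')$.

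*Step 3: a ring with little turning.* For $R/4<r\le3R/4$ and $\ell\in\{4,4^2,\ldots,4^L\}$, let
$$\Theta(r,\ell)=\vartheta\big([s_r^-,s_{r-\ell}^-],\ s_{r+\ell}^+\big)+\vartheta\big([s_{r-1}^+,s_{r+\ell}^+],\ s_{r-\ell}^-\big).$$
For a fixed value $j=r+\ell$, the intervals in the first term are $[s^-_{j-\ell},s^-_{j-2\ell}]$, and they are disjoint as $\ell$ varies. For a fixed value $i=r-\ell$, the intervals in the second term are $[s^+_{i+\ell-1},s^+_{i+2\ell}]$, and they are also disjoint. Both $i$ and $j$ lie in $\{1,\ldots,R\}$, so (5) gives $\sum_{r,\ell}\Theta(r,\ell)\le2kR$. There are $LR/2$ pairs $(r,\ell)$. Fix one with $\Theta(r,\ell)\le4k/L<1$.

*Step 4: the contradiction.* Let $e$ be the unit vector along $\Gamma(s^-_{r-\ell},s^+_{r+\ell})$. Take any support point with $F\in A_r$.

- If $g\in(s_r^-,s_{r-1}^-)$, let $e'$ be the unit vector along $\Gamma(g,s^+_{r+\ell})$.
- If $g\in(s_{r-1}^+,s_r^+)$, let $e'$ be the unit vector along $\Gamma(g,s^-_{r-\ell})$.

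In both cases $e'\cdot z=0$, because $q(g)=0$. By Step 2 and the symmetry of $\Gamma$, we also have $\|e-e'\|\le4\pi k/L$. Thus $|e\cdot z|\le(4\pi k/L)\|z\|$ whenever $F\in A_r$. Now (4) gives
$$\frac12\le\Big(\frac{4\pi k}L\Big)^2(k+1)^2=\frac{\pi^2}{25},$$
which is false. ■

**Lemma 6** *In Lemma 5, suppose also that $U$ is strictly increasing and that $q$ always ends at $g$. Then $g$ is constant.*

Proof: By Lemma 5 and interpolation, every function of $g$ agrees on the support with a polynomial in $F$ of degree less than $M$. So every function of $g$ is uncorrelated with every test.

The computation in (3) now gives $\mathbb E[q(g')^2]=0$. That is, every $q$ in the support vanishes at every value of $g$. Let $g_0$ be the smallest value. Then
$$\mathbb E\big[\|q\|^2\,\mathbf 1[g=g_0]\big]=\mathbb E\|q\|^2\cdot\Pr[g=g_0]>0,$$
so some nonzero $q$ in the support ends at $g_0$. It has no root in $(g_0,1]$. Hence $g_0$ is the only value. ■

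To make this quantitative we use Łojasiewicz's inequality [1, Corollary 2.6.7]: *if $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|^c\le c'|\phi_1|$ for some positive integer $c$ and some constant $c'$.*

**Lemma 7** *There is a constant $c_k$ with the following property. Let $(F,g,q)$ have any distribution in which $F,g\in[-1,1]$, $\|q\|\le1$, and $q$ ends at $g$. Suppose $F=U(g)$, where all difference quotients of $U$ lie in $[\gamma,1/\gamma]$ for some $0<\gamma\le1$. Then*
$$\max_{j\le2M,\ \text{tests }Q}|\operatorname{Cov}(F^j,Q)|\ \ge\ \Big(\tfrac12\,\gamma\operatorname{Var}(g)\,\mathbb E\|q\|^2\Big)^{c_k}.$$

Proof: Apart from $\gamma$, both sides depend only on the expectations of $g$, $g^2$ and the products $F^jQ$. The number of these expectations depends only on $k$. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we may therefore assume that the distribution has at most $K$ atoms, where $K$ depends only on $k$.

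Consider all tuples $\big(\gamma,(\lambda_i,F_i,g_i,q^{(i)})_{i\le K}\big)$ such that:

- $\gamma\in[0,1]$ and $\lambda$ is a probability vector;
- $F_i,g_i\in[-1,1]$, $\|q^{(i)}\|\le1$, and $q^{(i)}$ ends at $g_i$;
- for all $i,j$, we have $(F_i-F_j)(g_i-g_j)\ge0$, $\ |F_i-F_j|\ge\gamma|g_i-g_j|$, and $|g_i-g_j|\ge\gamma|F_i-F_j|$.

This set depends only on $k$, and it is semialgebraic by quantifier elimination. It is compact: to see that "ends at" is a closed condition, write $s=g+\tau(1-g)$ with $\tau\in[0,1]$.

On this set, let $\phi_1$ be the left side of the claimed inequality and let $\phi_2=\gamma\operatorname{Var}(g)\mathbb E\|q\|^2\in[0,1]$. If $\phi_2>0$, then $F$ is a strictly increasing function of $g$ on the atoms, $g$ is not constant, and $\mathbb E\|q\|^2>0$. Lemma 6 then gives $\phi_1>0$. So $\phi_2^c\le c'\phi_1$, and any $c_k\ge\max(c,\log_2c')$ works. ■

For each integer $c_k$, the inequality on this set is a first-order statement about the reals, so a valid $c_k$ can be computed. The slope bound $\gamma$ is one of the variables, which is why the exponent does not depend on $G$.

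It remains to remove the noise. Take $d=4M$, $\omega=1/(4MG)$, and
$$S(y)=(2M)^{-1/2}\big(\cos j\omega y,\ \sin j\omega y\big)_{j=1}^{2M}.\tag{6}$$
This is a unit vector for every $y$.

**Lemma 8** *There is a constant $c'_k$ with the following property. Assume (B) and (C). Let $q$ be a function of $x$ that ends at $g(x)$ and has $\|q\|\le1$. Then some test $Q$ has*
$$\|\operatorname{Cov}(S(y),Q)\|\ge\Big(\frac{\operatorname{Var}(f)\,\mathbb E\|q\|^2}{2G}\Big)^{c_k'}.$$

Proof: Let $F=\sin(\omega f)$. As a function of $g$, it has difference quotients between $\gamma=\omega/(2G)$ and $1$, so Lemma 7 applies.

For $1\le j\le2M$ we have $|\mathbb Ee^{\mathrm ij\omega\xi}-1|\le j\omega\,\mathbb E|\xi|\le1/2$. By independence,
$$\operatorname{Cov}(e^{\mathrm ij\omega y},Q)=\mathbb E[e^{\mathrm ij\omega\xi}]\operatorname{Cov}(e^{\mathrm ij\omega f},Q).$$
Each power of $F$ of degree at most $2M$ is a combination of the functions $e^{\mathrm ij\omega f}$, $|j|\le2M$, with total absolute weight one. Negative frequencies give conjugate covariances. Hence
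$$\max_{j\le2M}|\operatorname{Cov}(F^j,Q)|\le2\sqrt{2M}\,\|\operatorname{Cov}(S(y),Q)\|.$$
Since $\operatorname{Var}(g)\ge\operatorname{Var}(f)/G^2$, Lemma 7 provides a test with
$$\|\operatorname{Cov}(S(y),Q)\|\ge\frac1{2\sqrt{2M}}\Big(\frac{\operatorname{Var}(f)\,\mathbb E\|q\|^2}{16MG^4}\Big)^{c_k}.$$
Increasing the exponent absorbs the factors involving $M$ and the extra powers of $G$. ■

Proof: [Theorem 2] Use the statistic (6). By Observation 2, Lemma 8 applies to $q_x$ within each pool, and $\|q_x\|^2\ge4^{-k}$. Combining it with (2),
$$2\cdot4^k\,\|\overline W_v\|\ge\Big(\frac{\operatorname{Var}(f\mid v)}{2\cdot4^kG}\Big)^{c_k'}.$$
So the hypothesis of Lemma 2 holds with $\eta=(\epsilon/G)^{O_k(1)}$. Since $d$ depends only on $k$, the quantities $|V|$, $T$ and $m$ are all $(G/\epsilon)^{O_k(1)}$. ■

Independence of the noise served only to expose moments. Suppose instead that each $x$ comes with $2M$ conditionally independent labels in $[-1,1]$, each with mean $f(x)$. The product of the first $j$ labels has conditional mean $f(x)^j$. Taking these products, divided by $\sqrt{2M}$, as $S$ and applying Lemma 7 with $F=f$ proves Theorem 2 in that setting too. Thus the obstacle in Theorem 4 disappears with a constant number of binary labels per example.

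## 3 Kernelization

The algorithm sees its inputs only through inner products, because
$$W_v\Phi(x)=\operatorname*{average}_{i:\,p^t(x_i)=v}\ (S(y_i)-v)\Big(\frac{1+x_i\cdot x}2\Big)^{4k}.$$
We store each example together with its pool. Computing $p^1(x),\ldots,p^T(x)$ in order then takes time $O(Tm(n+d+k))$. Doing this for all $Tm$ training examples gives the running time stated in Section 1.2.

The inner product may be replaced by any kernel $\mathcal K$ with $\mathcal K(x,x)\le1$. No bound in Section 2 depends on the dimension. So Theorems 1 and 2 also hold when each $t_j$ is a bias plus a function in the Hilbert space of $\mathcal K$, normalized as in (A). In that case $g$ need not be convex in $x$.

## 4 Conclusions and future work

Efficient distribution-free regression with an unknown link extends from one index to the maximum of any fixed number of them. The additional information lies in higher moments of the label, and Theorem 4 shows that statistical query algorithms cannot do without it.

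Several questions remain. The exponent in Theorem 2 is far larger than that in Theorem 1, and we do not know whether it can be made polynomial in $k$. For sums of $r$ ReLUs, passing through $2^r$ pieces may be wasteful. Finally, Theorem 4 uses a nonlinear link, so max-affine regression from single binary labels is not settled here.

## A Proof of Theorem 3

Lemma 8 allows $q$ to be rescaled by any positive function of $x$. We choose the scaling separately in each pool, following the use of Forster transforms in [6]. We need the following theorem of [7].

*Given a finite multiset of nonzero vectors in $\mathbb R^N$, a randomized polynomial-time algorithm finds, with high probability, a subspace $H$ containing at least a $1/N$ fraction of them and an invertible linear map $B:H\to\mathbb R^{\dim H}$ with the following property. The unit vectors $BX/\|BX\|$, over the given $X$ that lie in $H$, have second moment matrix at least $I/(2N)$.*

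The output can be checked, so repetition makes the failure probability negligible.

**Lemma 9** *Let $0<\beta<1/2$. From $m_0=\mathrm{poly}(N/\beta)$ samples of a nonzero random vector $X\in\mathbb R^N$, one can compute in polynomial time at most $J=\lceil N\ln(1/\beta)\rceil$ disjoint sets $E_i$, subspaces $H_i\supseteq E_i$, and invertible maps $B_i:H_i\to\mathbb R^{\dim H_i}$. With probability at least $1-\beta$, writing $z=B_iX/\|B_iX\|$ on $E_i$, they satisfy*
$$\Pr\Big[\bigcup_iE_i\Big]\ge1-2\beta,\qquad\Pr[E_i]\ge\frac\beta{2N},\qquad\mathbb E[zz^\top\mid E_i]\succeq\frac I{8N}.$$

Proof: Apply the theorem to the sample, remove the points in the resulting subspace, and repeat while more than a $\beta$ fraction remains. This takes at most $J$ steps. Let $E_i=H_i\setminus\bigcup_{j<i}H_j$. Its empirical mass $\hat\pi_i$ is at least $\beta/N$.

Consider all functions of the forms $\mathbf 1[E_i]$, $\mathbf 1[\bigcup_iE_i]$ and $\mathbf 1[E_i](e\cdot z)^2$, over all choices of subspaces, maps and unit vectors $e$. They take values in $[0,1]$. Their subgraphs are defined by Boolean formulas in $\mathrm{poly}(N,J)$ polynomial inequalities of bounded degree, with $\mathrm{poly}(N,J)$ real parameters. By [14] their pseudo-dimension is $\mathrm{poly}(N,J)$.

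So with probability $1-\beta/2$, all their empirical means are accurate to within $\beta/(8N^2)\le\hat\pi_i/(8N)$. Then $\hat\pi_i/2\le\Pr[E_i]\le2\hat\pi_i$ and $\mathbb E[\mathbf 1[E_i](e\cdot z)^2]\ge\hat\pi_i/(4N)$. The three claims follow. ■

Proof: [Theorem 3] Let $X(x)\in\mathbb R^N$ list the monomials of degree at most $k$ in $x$, so $N\le(n+1)^k$ and $X(x)\ne0$. The coefficient vector of $\prod_j(s-t_j(x))$ equals $AX(x)$ for some matrix $A$. Let $\beta=\epsilon/12$.

Run MAXOTRON with the statistic (6) and the following changes.

- At the start of each round, draw $m$ extra examples. In each pool that receives at least $m_0$ of them, apply Lemma 9. Call the resulting sets the *cells* of the pool.
- For $x$ in the $i$th cell of its pool, let $\Phi(x)$ have $((1,z)/\sqrt2)^{\otimes4}$ in its $i$th block and zeros elsewhere. If $x$ is in no cell, let $\Phi(x)=0$.
- Let $h^t$ be the average label in each cell, and $0$ outside the cells.

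The features have norm at most one and are fixed before the main batch is drawn. Lemma 1 therefore still holds.

Consider a cell $E_i$ of a pool $v$ in which Lemma 9 succeeded. Put $\tilde A=AB_i^{-1}$, which is nonzero because the product is monic, and let $q=\tilde Az/\|\tilde A\|_{\mathrm{op}}$. This is a positive multiple of the product, so it ends at $g(x)$ by Observation 2. Moreover $\|q\|\le1$ and $\mathbb E[\|q\|^2\mid E_i]\ge1/(8N)$.

On the cell, each test is a linear function of the $i$th block of $\Phi$ of norm at most $4$. As in (2),
$$\|\operatorname{Cov}(S(y),Q\mid E_i)\|\le\frac{8\|\overline W_v\|}{\Pr[E_i\mid v]}\le\frac{16N}\beta\|\overline W_v\|.$$
By Lemma 8, there is $\eta=(\epsilon/(GN))^{O_k(1)}$ such that $\|\overline W_v\|\le\eta$ implies $\operatorname{Var}(f\mid E_i)\le\epsilon/4$ for every cell of the pool.

By (1), the pools receiving fewer than $m_0$ extra examples have expected mass at most $m_0|V|/m$. Failures of Lemma 9, and points left uncovered in the successful pools, account for expected mass at most $3\beta$. There are at most $J|V|$ cells. Arguing as in Lemma 2,
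$$\mathbb E[\mathcal E(h)]\le3\beta+\frac\epsilon4+\frac1{\eta^2}\Big(\frac1T+4\delta+\frac{8|V|}m\Big)+\frac{(m_0+4G^2J)|V|}m.$$
This is at most $\epsilon$ for suitable $T$, $1/\delta$ and $m$ of size $(nG/\epsilon)^{O_k(1)}$. ■

## B Proof of Theorem 4

We combine moment matching [5] with Minsky and Papert's observation [22] that an intersection of two halfspaces has no low-degree sign representation.

**Lemma 10** *For every $D$ there are an integer $N$, an increasing bi-Lipschitz $\varphi:\mathbb R\to\mathbb R$, and a distribution on $z\in\{-1,1\}^{2N}$ with the following property. Let $t(z)=N^{-1/2}\big(\sum_{i\le N}z_i,\ \sum_{i>N}z_i\big)$ and $f=\varphi(\max(t_1,t_2))$. Then $\mathbb Ef^2>0$. Moreover, for every parity $\chi$ of at most $D$ bits, $\mathbb E[f\chi]=0$, and $\mathbb E[\chi]=0$ unless $\chi\equiv1$.*

Proof: Let $[-b,b]$ contain the nodes of the $(D+1)$-point quadrature rule for the standard Gaussian. Let $\varphi_0(s)=\operatorname{sign}(s)\max(|s|-b,0)$. Let $\nu(t)$ list the monomials of degree at most $D$ in $t\in\mathbb R^2$, including $1$. Let $Y$ be a standard Gaussian vector in $\mathbb R^2$. We claim that $(\mathbb E\nu(Y),0)$ is interior to the convex cone generated by the vectors
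$$\big(\nu(t),\ \varphi_0(\max t)\,\nu(t)\big),\qquad t\in\mathbb R^2.$$

Otherwise there are polynomials $Q_1,Q_2$ of degree at most $D$, not both zero, with $Q_1(t)+\varphi_0(\max t)Q_2(t)\ge0$ everywhere and $\mathbb EQ_1(Y)\le0$. On the product grid of quadrature nodes, $\varphi_0(\max t)=0$. So $Q_1$ is nonnegative on the grid and has nonpositive mean there. It therefore vanishes on the grid, and hence identically.

By scaling $t$, the leading homogeneous part $Q^*$ of $Q_2$ is nonpositive on the open negative quadrant and nonnegative on the other three open quadrants. If its degree is even, comparing $t$ with $-t$ shows that it vanishes on the positive quadrant. If its degree is odd, it vanishes on the two mixed quadrants. Either way $Q^*=0$, a contradiction. This proves the claim.

An interior point of the cone is interior to the cone of finitely many generators, and it stays interior under small perturbations. We make three such perturbations:

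- replace $\varphi_0$ by $\varphi(s)=\varphi_0(s)+\lambda s$ for a small $\lambda>0$;
- for large $N$, move each generating point to a nearest value of $t(z)$;
- replace $\mathbb E\nu(Y)$ by the mean of $\nu(t(z))$ under uniform $z$, which converges to it as $N\to\infty$.

We obtain positive weights on the generating points. They sum to one because $\nu$ includes $1$. Draw $t$ from these weights, and draw $z$ uniformly given $t(z)=t$. For a parity $\chi$ of at most $D$ bits, $\mathbb E[\chi\mid t]$ is a polynomial of degree at most $D$ in $t$, by symmetrization. This gives both moment identities. The generators span the whole space, so $\varphi(\max t)\ne0$ at one of them, and $\mathbb Ef^2>0$. ■

Proof: [Theorem 4] Scale $\varphi$ so that $|\varphi|\le1/2$ on $[-\sqrt N,\sqrt N]$. Put $\sigma^2=\mathbb Ef^2$ and $\epsilon=\sigma^2/4$. Place the bits of Lemma 10 at $2N$ uniformly random distinct positions of a string in $\{-1,1\}^n$. Fill the other positions uniformly, and let $x$ be the string divided by $\sqrt n$.

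Then $\max(t_1,t_2)=\sqrt n\,g(x)$, where $g$ is the maximum of two linear functions with unit weights. Let $u(s)=\varphi(\sqrt n\,s)$ for $|s|\le\sqrt{N/n}$, extended with slope $1/2$. For large $n$, assumptions (A) and (B) hold with $G=n$.

Call the distribution with a uniform string and an independent uniform label the *null* distribution. By Lemma 10, the density of our distribution relative to the null is $1$ plus at most $2^{2N+1}$ Fourier terms. Each term has a coefficient of absolute value at most one and involves more than $D$ of the hidden positions.

Fix a query $\psi$. By Parseval's identity, its Fourier coefficient on a uniformly random set of $j$ positions, with or without the label, has expected absolute value at most $\binom nj^{-1/2}$. Averaged over the hidden positions, the absolute difference between the true and null expectations of $\psi$ is therefore $O_D(n^{-D/2})$.

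Fix the algorithm's coins and run it on the null answers. This produces queries $\psi_1,\ldots,\psi_J$ and a hypothesis $h$, which we may clip to $[-1,1]$. None of these depends on the hidden positions. Let $\psi_0=y\,h(x)$, whose null expectation is zero. If $\mathcal E(h)\le\sigma^2/4$, then the true expectation of $\psi_0$ is $\mathbb E[fh]\ge\sigma^2/2$.

Consider the oracle that gives the null answer whenever it is within tolerance. Against it, the algorithm can succeed only if some $\psi_i$ with $i\ge1$ deviates by more than $\tau$, or $\psi_0$ deviates by at least $\sigma^2/2$. By Markov's inequality, this has probability at most $(J/\tau+2/\sigma^2)\cdot O_D(n^{-D/2})$. Success with probability $2/3$ therefore requires $J/\tau=\Omega_D(n^{D/2})$. ■
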